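\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\poly}{poly}

\title{From DAG-Structured to Tree-Structured Probabilistic Circuits\\ by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic circuit (PC) describes a distribution by sums and products arranged in a directed acyclic graph (DAG). Yin and Zhao proved that every polynomial-size PC over $n$ variables has an equivalent tree-structured PC of size $n^{O(\log n)}$ and depth $O(\log n)$. We give a self-contained proof in less than a page. It conditions a random parse tree on one of its nodes, which splits the variables into independent blocks of at most half the size, and repeats this on each block. No partial derivatives, auxiliary circuits or normal forms are needed. For a PC with $p$ product nodes, the tree has depth at most $2\log_2 n+1$ and at most $2n\,p^{\log_2 n}$ leaves. We also include a short proof of their lower bound, adapted from known arguments for monotone formulas, which shows in addition that the size $n^{O(\log n)}$ cannot be improved at any depth.
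\end{abstract}

\section{Introduction}

Probabilistic circuits (PCs), or sum-product networks~\citep{poon}, build distributions from mixtures and independent products, in such a way that marginals can be computed exactly. In a general PC a subcircuit may have many parents, whereas structure learning algorithms such as that of Gens and Domingos~\citep{gens} produce trees. It is therefore natural to ask how much is lost by forbidding shared subcircuits.

The main theorem of Yin and Zhao~\citep[Theorem 3.1]{yin} says that the loss is at most quasi-polynomial. Their proof adapts the depth reduction of Valiant, Skyum, Berkowitz and Rackoff~\citep{vsbr}, in the version of Raz and Yehudayoff~\citep{raz}. It makes the circuit binary, introduces the partial derivative of one node with respect to another, and proves two expansion identities. It then builds a shallow DAG in stages, verifies that this DAG is a valid PC, and unfolds it into a tree. We show that the theorem follows directly from the probabilistic meaning of the circuit.

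\subsection{Our Contributions}

Our main contribution is a simpler proof of this upper bound. A second, independent argument covers the lower bound of~\citep{yin}. Neither proof relies on a cited result.

\paragraph{An Upper Bound}
Section~\ref{sec:upper} proves the following statement, with explicit constants.

\begin{theorem}[Informal]
Every PC of size $\poly(n)$ over $n$ variables has an equivalent tree PC of size $n^{O(\log n)}$ and depth $O(\log n)$.
\end{theorem}

The shortest earlier route that we know is to adapt the argument of Hyafil~\citep{hyafil} for arithmetic circuits, so that is the proof to compare with. One writes the polynomial as $\sum_t g_tf_t$, where $t$ ranges over nodes at which the degree crosses a threshold, and recurses on the cofactor $g_t$ and on the children of $t$. We keep the idea of cutting at a threshold. The difference is that our recursion never leaves the given circuit. Each subproblem is \emph{the marginal of a set $Y$ of variables, given that a random parse tree avoids a set $B$ of nodes}, and the threshold is measured inside $Y$. This changes three steps.
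\begin{itemize}
\item The algebraic route defines the cofactors and proves the expansion by an induction through the circuit. Here the expansion is the law of total probability, combined with the independence of the pieces of a parse tree.
\item The algebraic route constructs a new circuit for each cofactor and bounds its size, so that the recursion can continue. Here we only add nodes to $B$.
\item For PCs, the algebraic route must also determine the scope of each cofactor and verify that smoothness and decomposability survive. Here both hold because we partition $Y$.
\end{itemize}
The longer method of~\citep{vsbr,raz,yin} also produces a shallow DAG of polynomial size. That by-product is not part of the theorem, and our proof, like Hyafil's, does not give it.

\paragraph{A Lower Bound}
Yin and Zhao obtain a lower bound for shallow trees by a reduction to a theorem of Fournier et al.~\citep{fournier}. They ask whether deeper trees could improve the upper bound. Section~\ref{sec:lower} recovers their lower bound and answers the question negatively, using one counting lemma.

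\begin{theorem}[Informal]
Some PCs of size $O(n)$ and depth $O(\log n)$ have no equivalent tree PC of size $n^{o(\log n)}$. Some tree PCs of size $O(n)$ and depth $O(\log n)$ have no equivalent tree PC of polynomial size and depth $o(\log n)$.
\end{theorem}

\subsection{More Related Work}

Martens and Medabalimi~\citep[Theorem 32]{martens} had already transferred the depth reduction of~\citep{raz} to PCs. The view of a PC as a mixture of its parse trees is developed by Zhao, Poupart and Gordon~\citep{zhao}. Closest in spirit to our proof is the work of Zhang, Wang, Arenas and Van den Broeck~\citep{zhang}, who reduce depth through conditional independence. They treat structured-decomposable PCs, in which all parse trees split the variables in the same way and separators can be chosen in one fixed tree. A general PC has no such tree, and our separator is a random node. Alternating between conditioning and splitting into independent blocks is also the scheme of the learning algorithm in~\citep{gens}.

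We claim no new technique for the lower bound. The hard polynomial encodes iterated matrix multiplication, whose monotone formula complexity goes back to Shamir and Snir~\citep{shamir} and Snir~\citep{snir}. Chillara, Limaye and Srinivasan~\citep{chillara} proved a size--depth tradeoff for multilinear formulas and $2\times2$ matrices. D\"orfler and Rogovskyy~\citep{dorfler} proved a slightly sharper form of our Lemma~\ref{lem:count} for monotone formulas. Our proof follows the method of counting the parse trees through a node, as used by Komarath, Pandey and Rahul~\citep{kpr} and by Komarath and Narayanan~\citep{kn}.

\section{Preliminaries}

\paragraph{Notation}
Let $X=\{X_1,\dots,X_n\}$ be a set of Boolean variables, and let $x_i$ and $\bar x_i$ be formal indicators for $X_i=1$ and $X_i=0$. We write $[m]=\{1,\dots,m\}$, and $\log$ has base two. The \emph{network polynomial} of a distribution $\mu$ on the assignments to $Y\subseteq X$ is
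\[
\sum_{a\in\{0,1\}^Y}\mu(a)\prod_{X_i\in Y}x_i^{a_i}\,\bar x_i^{\,1-a_i}.
\]
A mixture of distributions corresponds to a weighted sum of these polynomials. Independent distributions on disjoint sets correspond to their product.

\paragraph{Probabilistic Circuits}
A PC over $X$ is a rooted DAG whose leaves are labelled by indicators and whose other nodes are sums or products, with any positive number of children. Each edge leaving a sum node has a nonnegative weight. A sum node computes the weighted sum of the polynomials of its children, and a product node computes their product. We denote the polynomial at the root by $f$. The \emph{scope} $X_v$ of a node $v$ consists of the variables with an indicator at or below $v$, and the root has scope $X$.

\begin{definition}[Decomposability and Smoothness]
Decomposability means that the children of each product node have pairwise disjoint scopes. Smoothness means that the children of each sum node have equal scopes.
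\end{definition}

As in~\citep{yin}, every PC is required to have both properties. Its \emph{size} counts nodes and edges, and its \emph{depth} is the length of a longest directed path. In a \emph{tree PC} no node has two parents. Two PCs are \emph{equivalent} if they compute the same polynomial. We assume $f\ne0$, since the zero polynomial is computed by the tree $0\cdot(x_1\cdots x_n)$.

\paragraph{Random Parse Trees}
Parse trees index the terms obtained by multiplying out a circuit.

\begin{definition}[Parse Tree]
A leaf is its own parse tree. A parse tree of a sum node joins that node to a parse tree of one child. A parse tree of a product node joins that node to one parse tree of each child. The weight $w(T)$ is the product of the weights on the sum edges of $T$.
\end{definition}

By decomposability, no node occurs twice in a parse tree. With smoothness, it follows that a parse tree of $v$ has exactly one leaf for each variable in $X_v$, and so assigns a value to each of them. When no node is named, we mean a parse tree of the root. The distributive law gives
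\begin{equation}\label{eq:expand}
f=\sum_T w(T)\cdot(\text{product of the leaf labels of }T).
\end{equation}
Let $Z=\sum_Tw(T)>0$, and draw a parse tree $T$ with probability $w(T)/Z$. This makes $X_1,\dots,X_n$ random variables. By~\eqref{eq:expand}, their joint distribution has network polynomial $f/Z$.

\section{A Universal Upper Bound by Conditioning}\label{sec:upper}

We prove the theorem of Yin and Zhao in the following explicit form.

\begin{theorem}\label{thm:upper}
Let $\Phi$ be a PC over $n$ variables with at most $p$ product nodes, where $p\ge1$. Then $\Phi$ has an equivalent tree PC of depth at most $2\lfloor\log n\rfloor+1$ with at most $2n\,p^{\lfloor\log n\rfloor}$ leaves. In particular, if $\Phi$ has size $\poly(n)$, then the tree has size $n^{O(\log n)}$ and depth $O(\log n)$.
\end{theorem}

Throughout this section, $T$ is the random parse tree of $\Phi$. It \emph{avoids} a set $B$ of nodes if it contains none of them. We condition only on events of positive probability.

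\begin{lemma}\label{lem:indep}
Let $t$ be a product node with children $t_1,\dots,t_r$, and let $B$ be a set of nodes. Given that $T$ contains $t$ and avoids $B$, the blocks $X\setminus X_t,\ X_{t_1},\dots,X_{t_r}$ are mutually independent.
\end{lemma}

\begin{proof}
Deleting the edges that leave $t$ cuts $T$ into a top piece $T_0$ and parse trees $T_1,\dots,T_r$ of the children. Any top piece combines with any parse trees of the children, so the parse trees containing $t$ form a Cartesian product. The weight of $T$ is the product of the weights of its pieces, and $T$ avoids $B$ exactly when each piece does. Hence the pieces are conditionally independent. The piece $T_0$ assigns $X\setminus X_t$, and $T_i$ assigns $X_{t_i}$ for $i\ge1$.
\end{proof}

\subsection{Construction of the Tree}

Let $f_{Y,B}$ be the network polynomial of the distribution of $Y\subseteq X$, given that $T$ avoids $B$.

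\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We prove the following claim by induction on $k\ge0$, for all $Y$ and $B$ at once.
\begin{quote}
\emph{If $1\le|Y|<2^{k+1}$, then $f_{Y,B}$ is computed by a tree PC over $Y$ of depth at most $2k+1$ with at most $2|Y|\,p^k$ leaves.}
\end{quote}
If $Y=\{X_i\}$, then $f_{Y,B}$ has the form $\alpha x_i+(1-\alpha)\bar x_i$, and one sum node suffices. So let $|Y|\ge2$, which forces $k\ge1$.

Call a node \emph{heavy} if its scope contains more than half of $Y$, and let $G$ be the set of heavy product nodes with no heavy child. The root is heavy, as is every parent of a heavy node. By decomposability, a product node has at most one heavy child. Hence the heavy nodes of $T$ form a path from the root. This path cannot end at a leaf, as $|Y|\ge2$, or at a sum node, by smoothness. Therefore \emph{$T$ contains exactly one node of $G$}, the last node of the path. For $t\in G$, it follows that
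\[
T\text{ contains }t\text{ and avoids }B
\quad\Longleftrightarrow\quad
T\text{ avoids }B_t:=B\cup(G\setminus\{t\}).
\]

Let $\pi_t$ be the partition of $Y$ into $Y\setminus X_t$ and the sets $Y\cap X_c$ for the children $c$ of $t$, with empty blocks omitted. Every block has size at most $|Y|/2<2^k$, because $t$ is heavy and its children are not. The law of total probability and Lemma~\ref{lem:indep} give
\begin{equation}\label{eq:main}
f_{Y,B}=\sum_{t\in G}\Pr[\,t\in T\mid T\text{ avoids }B\,]\prod_{S\in\pi_t}f_{S,B_t},
\end{equation}
where terms of probability zero are omitted.

Replace each factor in~\eqref{eq:main} by its own tree from the induction hypothesis. Since each $\pi_t$ partitions $Y$, the new products are decomposable and the new sum is smooth. The depth is at most $2+(2k-1)$. As $|G|\le p$ and the block sizes in each term add up to $|Y|$, there are at most $p\cdot2|Y|\,p^{k-1}$ leaves. This proves the claim.

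Now take $Y=X$, $B=\emptyset$ and $k=\lfloor\log n\rfloor$. The tree computes $f/Z$, and multiplying the weights at its root by $Z$ gives $f$. The size bound follows because a tree of depth $D$ with $L$ leaves has at most $DL$ edges.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Part (a) of the next theorem contains the lower bound of Yin and Zhao~\citep[Theorems 1.2 and 4.1]{yin}. Part (b) shows that the exponent in Theorem~\ref{thm:upper} is optimal up to a constant factor.

\begin{theorem}\label{thm:lower}
For every $n\ge32$ there are polynomials $P_1$ and $P_2$ of degree $n$ in the indicators of $n$ variables with the following properties.
\begin{enumerate}
\item[(a)] $P_1$ has a tree PC of size $O(n)$ and depth $O(\log n)$, but every tree PC of depth $o(\log n)$ for $P_1$ has size $n^{\omega(1)}$.
\item[(b)] $P_2$ has a PC of size $O(n)$ and depth $O(\log n)$, but every tree PC for $P_2$ has size $n^{\Omega(\log n)}$.
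\end{enumerate}
\end{theorem}

\paragraph{The Construction of the Polynomial $P$}
Let $m\ge2$ be a power of two, let $q\ge2$, and suppose $mq^2\le n$. Rename $mq^2$ of the variables as $X_{i,a,b}$, with $i\in[m]$ and $a,b\in[q]$, and call the rest \emph{spare}. A \emph{walk} is a sequence $(a_0,\dots,a_m)\in[q]^{m+1}$. We encode it by setting $X_{i,a_{i-1},a_i}=1$ for each \emph{step} $i\in[m]$ and setting all other variables to $0$. Let $P$ be the sum of the monomials of these $q^{m+1}$ assignments.

We compute $P$ by repeatedly halving $[m]$. For a single step $i$, and for an interval $I$ with left half $I'$ and right half $I''$, put
\[
H_{\{i\}}^{a,b}=x_{i,a,b}\prod_{(c,d)\ne(a,b)}\bar x_{i,c,d},
\qquad
H_I^{a,b}=\sum_{c\in[q]}H_{I'}^{a,c}\,H_{I''}^{c,b}.
\]
Then $P$ is $\sum_{a,b}H_{[m]}^{a,b}$ times the negated indicators of the spare variables. The scope of $H_I^{a,b}$ is the set of all $X_{i,c,d}$ with $i\in I$, so this circuit is smooth and decomposable. It has depth $O(\log m)$ and size $O(mq^4+n)$. Unfolded into a tree, it has size $O(q^4(2q)^{\log m}+n)$.

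\begin{lemma}\label{lem:count}
A tree PC $\Pi$ of depth $D$ that computes $P$ has at least $q^{\rho}$ leaves, where $\rho=D(m^{1/D}-1)$.
\end{lemma}

\begin{proof}
Consider only parse trees of positive weight. By~\eqref{eq:expand}, each of them encodes a walk, and each walk is encoded by one of them. Say that a leaf of $\Pi$ \emph{serves} a walk if it lies in a parse tree encoding that walk. It suffices to show that each of the $q^{m+1}$ walks is served by a leaf that serves at most $q^{m+1-\rho}$ walks.

Let $T$ encode $(a_0,\dots,a_m)$, and mark its $m$ unnegated leaves, one for each step. Descend from the root of $T$, always entering a subtree with the most marked leaves, until a marked leaf $\ell$ is reached. Suppose that at the $j$th move, $d_j$ of the available subtrees contain marked leaves. That move divides the number of marked leaves by at most $d_j$, so $\prod_jd_j\ge m$. Padding with ones to $D$ terms and applying the AM--GM inequality gives $\sum_j(d_j-1)\ge\rho$.

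Deleting the proper ancestors of $\ell$ cuts $T$ into pieces, of which $1+\sum_j(d_j-1)$ contain marked leaves. So for at least $\rho$ indices $i\in[m-1]$, the marked leaves of steps $i$ and $i+1$ lie in different pieces. Fix such an $i$, and let $U$ be the piece that contains the marked leaf of step $i$.

Let $T'$ be any parse tree containing $\ell$, and let it encode $(a'_0,\dots,a'_m)$. Since $\Pi$ is a tree, $T'$ reaches $\ell$ by the same path, so its pieces have the same roots as those of $T$. Substitute $U$ for the corresponding piece of $T'$. The result is a parse tree of positive weight, so it encodes a walk. Step $i$ of this walk comes from $U$ and ends at $a_i$. Step $i+1$ does not come from $U$, so it comes from $T'$ and starts at $a'_i$. Hence $a'_i=a_i$. All walks served by $\ell$ therefore agree in at least $\rho$ coordinates, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
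Since $e^z-1\ge z+z^2/2$ for $z\ge0$, we have
\[
\rho\ \ge\ \ln m+\frac{(\ln m)^2}{2D}.
\]
For (a), take $q=2$ and let $m$ be the largest power of two with $m^2\le n$. The unfolded circuit has size $O(m^2+n)=O(n)$. If $D=o(\log n)$, then $\rho=\omega(\log n)$, and Lemma~\ref{lem:count} gives $n^{\omega(1)}$ leaves.

For (b), let $q=m$ be the largest power of two with $m^5\le n$. The circuit has size $O(m^5+n)=O(n)$. For every $D$, Lemma~\ref{lem:count} gives at least $m^{\ln m}=n^{\Omega(\log n)}$ leaves.
\end{proof}

\section{Conclusion}

The quasi-polynomial simulation of PCs by trees follows from the single identity~\eqref{eq:main}. Conditioning on the last heavy node of a random parse tree splits the variables into small independent blocks. Since this conditioning amounts to forbidding other nodes, the step can be repeated in the same circuit. By Theorem~\ref{thm:lower}, the worst-case tree size of a polynomial-size PC is $n^{\Theta(\log n)}$, whether the depth is logarithmic or unrestricted. Our bounds do not determine the best constant in the exponent.

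\end{document}
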